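# Testing Goodness-of-Fit Against Contaminated Alternatives of Arbitrary Roughness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goodness-of-fit tests are often judged against contaminated alternatives, whose density relative to the null is $1-s+sh$. We study the best attainable power when $h$ ranges over an arbitrary class of densities, with no smoothness assumption. If $m\to\infty$ observations from $h$ itself permit consistent testing, then so do $(1+\delta)m/\{s+(1-s)\log(1-s)\}$ contaminated observations, for any fixed $\delta>0$. This function of $s$ is best possible. If the class is bounded by $B$ and $Bs\to0$, the minimax error probabilities are those of Gaussian white noise with drift $h$ and precision $ns^2$, up to factors tending to one in the errors and in the precision.

The latter result comes from a general comparison for densities with $|f-1|\le\varepsilon$, where $\varepsilon\to0$. Uniformly in the sample size, and up to a relative change $o(1)$ in it, sampling and white noise give asymptotically the same risks in all decision problems with $k$ actions if and only if $\varepsilon\log k\to0$. We also consider Nussbaum's equivalence theorem for Hölder densities on $[0,1]$ bounded away from zero. When an arbitrarily small proportional increase in sample size is allowed, it holds for all testing problems exactly when the smoothness index exceeds $1/4$.

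*Key words and phrases:* Goodness-of-fit; contaminated distributions; Gaussian white noise; asymptotic equivalence; minimax power.

## 1 Introduction

Let $X_1,\ldots,X_n$ be independent observations with a common density $f$ relative to a specified probability measure $P$, and suppose that $H_0:f=1$ is to be tested. One may think of $P$ as the uniform distribution on $(0,1)$, although any distribution on a standard Borel space is allowed. A natural way to examine a test is to use the contaminated alternatives

$$f=1-s+sh,\qquad h\in\mathcal H,\tag{1.1}$$

where $\mathcal H$ is a class of densities and $0<s\le1$. Huang (1995) proposes a test based on the roughness measure $\int f'^2$ and computes its power when $h$ is a bump of shrinking width. That analysis requires two bounded derivatives and leaves composite null hypotheses open. Behind it lies a question that involves no particular statistic: how does the attainable power against (1.1) depend on $s$ and $n$ when the members of $\mathcal H$ may be arbitrarily rough?

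Much of the exact theory of nonparametric testing has been developed for Gaussian white noise; see Ermakov (1990), Dümbgen and Spokoiny (2001) and Ingster and Suslina (2003). For random samples the corresponding results are obtained one class at a time. Examples are Dümbgen and Walther (2008) for local features, Kipnis (2026) for multinomial uniformity, and Kim (2026) for Hölder classes with small error probabilities. Cai and Wu (2014) treat a single contaminating distribution. Second moment bounds apply to general classes, as in Addario-Berry et al. (2010), but they need not give the right constant.

The general link between the two models is the theorem of Nussbaum (1996), refined by Brown, Carter, Low and Zhang (2004) and Ray and Schmidt-Hieber (2018). It states that sampling from a density on $[0,1]$, bounded away from zero and Hölder of index greater than $1/2$, is asymptotically equivalent to a white noise experiment. Brown and Zhang (1998) show that equivalence fails at index $1/2$. This link therefore does not cover classes of rough alternatives.

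We give two answers that require no smoothness. The first holds for every class of densities. Reducing the contamination from $1$ to $s$ multiplies the sample size needed for consistent testing by at most $(1+o(1))/\lambda(s)$, where

$$\lambda(s)=s+(1-s)\log(1-s),\qquad \lambda(1)=1.\tag{1.2}$$

A narrow gap at an unknown location attains this factor (Theorems 3.1 and 3.2). The second answer holds when the densities (1.1) are uniformly close to $1$. The whole minimax power function is then governed by $ns^2$ and agrees with that of white noise, up to factors tending to one. The null hypothesis may be composite and the error probabilities may be arbitrarily small (Corollary 3.1).

The second answer is not confined to testing. For densities with $|f-1|\le\varepsilon$, the difference between sampling and white noise is controlled by the number $k$ of available actions. The two experiments can be exchanged, at a negligible relative cost in risk and sample size, precisely when $\varepsilon\log k$ is small (Theorems 2.1 and 2.2). Under squared error loss and a Poisson sample size, the number of actions plays no role and the comparison of risks is an exact inequality (Theorem 2.3). As an application, the critical index in Nussbaum's theorem becomes $1/4$ for testing problems, once an arbitrarily small proportional increase in sample size is allowed (Theorem 4.1).

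To prove the comparison we observe a Poisson sample together with an independent white noise and trade one for the other continuously. Interpolations of this kind are used by Kahane (1985) and, between Poisson and Gaussian disorder, by Guerra and Toninelli (2004). Smoothing a maximum before an exchange argument appears in Chatterjee (2005), and Chernozhukov, Chetverikov and Kato (2013) exploit the stability of its derivatives. In those Gaussian approximations the error is additive. Here it is bounded by a multiple of the second order term, so it can be absorbed into the sample size.

The proofs of Theorems 2.3 and 3.1 are also close to the tensorization of the "less noisy" order of channels (Körner and Marton, 1977; Polyanskiy and Wu, 2017; Makur and Polyanskiy, 2018). Samorodnitsky (2016) and Polyanskiy and Wu (2017) bound the information that survives noise from above by the information that survives erasures. Theorem 3.1 rests on a comparison in the opposite direction. The idea of comparing experiments through problems with $k$ actions is classical; see Torgersen (1991).

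This generality has a price. Our rules come from the minimax theorem, depend on the class and the loss, and are not claimed to be easy to compute. Also, the small change in sample size cannot in general be avoided.

Section 2 gives the comparison with white noise. Power against contaminated alternatives is treated in Section 3, and Section 4 contains applications. All proofs are in the Appendix.

## 2 The comparison with white noise

Let $\mathcal F$ be a class of densities relative to $P$, and write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(P)$. Three experiments with parameter $f\in\mathcal F$ will be used.

* In $\mathcal S_n$ one observes a random sample of size $n$ from $f$.
* In $\mathcal P_t$ the sample size is an independent Poisson variable with mean $t$.
* In $\mathcal W_t$, white noise with drift $f$ and precision $t$, one observes
$$Y(\phi)=\langle f,\phi\rangle+t^{-1/2}W(\phi),\qquad\phi\in L^2(P),$$
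where $W$ is a centered Gaussian process with covariance $\langle\phi,\phi'\rangle$.

A problem with $k\ge2$ actions is specified by a loss function $\ell:\mathcal F\times\{1,\ldots,k\}\to[0,\infty)$. Rules may be randomized, and $R(f,\psi)$ denotes the risk of a rule $\psi$. A test between two disjoint subsets of $\mathcal F$ corresponds to $k=2$. The only assumption on the class is the following.

**Condition (B):** There are constants $0<a<b<\infty$ such that $a\le f\le b$ for every $f\in\mathcal F$.

Since the densities integrate to one, $a\le1\le b$.

**Theorem 2.1** *Assume Condition (B). For any $p>0$ put*

$$c=(b/a)^{3p+5},\qquad K=(ek)^{1/p}.\tag{2.1}$$

*For every $n\ge1$ and every problem with $k$ actions the following hold.*

*(i) For each rule $\psi'$ in $\mathcal W_{n/c}$ there is a rule $\psi$ in $\mathcal S_n$ with $R(f,\psi)\le K R(f,\psi')$ for all $f\in\mathcal F$.*

*(ii) For each rule $\psi$ in $\mathcal S_n$ there is a rule $\psi'$ in $\mathcal W_{cn}$ with $R(f,\psi')\le K R(f,\psi)$ for all $f\in\mathcal F$.*

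Neither constant involves $n$, the sample space, or the size of $\mathcal F$. If $|f-1|\le\varepsilon$ on $\mathcal F$ and $\varepsilon\log k\to0$, the choice $p=\{\log(ek)/\varepsilon\}^{1/2}$ gives

$$c=1+O\big(\sqrt{\varepsilon\log k}\big),\qquad K=1+O\big(\sqrt{\varepsilon\log k}\big).\tag{2.2}$$

Risks are compared at every $f$, so a test that adapts to many subclasses of $\mathcal F$ in one experiment has an adaptive counterpart in the other. They are also compared in ratio, so the theorem remains informative for exponentially small error probabilities.

The next theorem shows that the condition $\varepsilon\log k\to0$ is necessary, even if the precision of the white noise may be multiplied by any constant.

**Theorem 2.2** *Let $P$ be uniform on $(0,1)$, and fix $A>0$ and $C\ge1$. There is $\eta>0$ with the following property. For all sufficiently small $\varepsilon$ there are a sample size $n$, a finite class of densities with $|f-1|\le\varepsilon$, a prior, and a zero-one loss with at most $e^{A/\varepsilon}$ actions, for which the Bayes risk in $\mathcal W_{Cn}$ exceeds that in $\mathcal S_n$ by at least $\eta$.*

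In particular, Theorem 2.1(ii) cannot be obtained by transforming white noise into an approximate random sample, since such a transformation would serve for any number of actions.

For squared error the number of actions need not be restricted.

**Theorem 2.3** *Let $T$ be any bounded map from $\mathcal F$ to a separable Hilbert space, and let the loss be $\|\hat T-T(f)\|^2$. Under Condition (B), for every $t>0$:*

*(i) for each estimator in $\mathcal W_{t/b}$ there is one in $\mathcal P_t$ whose risk is no larger at any $f\in\mathcal F$;*

*(ii) for each estimator in $\mathcal P_t$ there is one in $\mathcal W_{t/a}$ whose risk is no larger at any $f\in\mathcal F$.*

*Part (i) requires only the upper bound $f\le b$.*

## 3 Asymptotic power

We return to (1.1) and begin with a class $\mathcal H$ that need not be bounded. Let

$$e_n(s)=\inf_\psi\Big\{E_{1}\psi+\sup_{h\in\mathcal H}E_{1-s+sh}(1-\psi)\Big\}$$

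be the minimax sum of error probabilities for tests based on $n$ observations. The subscript on $E$ gives the density. Thus $e_m(1)$ refers to $m$ observations drawn from $h$ itself.

**Theorem 3.1** *Let $\mathcal H$ be any class of densities relative to $P$. For $0<s\le1$, $1/2\le q<1$ and all $m,n\ge1$,*

$$e_n(s)\le2\,e_m(1)^{1-q}+\Pr\{\mathrm{Binomial}(n,q\lambda(s))<m\}.\tag{3.1}$$

*Consequently, let $m\to\infty$, with $P$, $\mathcal H$ and $s$ allowed to depend on $m$. If $e_m(1)\to0$ and $n\ge(1+\delta)m/\lambda(s)$ for a fixed $\delta>0$, then $e_n(s)\to0$.*

Since $\lambda(s)>s^2/2$, a contaminated sample of size $(2+\delta)m/s^2$ is always enough. The function $\lambda$ cannot be increased at any point, as the following calculation shows. Thresholds of this type are familiar from the detection of intervals (Arias-Castro, Donoho and Huo, 2005).

**Theorem 3.2** *Let $P$ be uniform on $(0,1)$, and let $\mathcal H$ consist of the $N$ uniform densities on the complements of the intervals $((j-1)/N,j/N)$. Fix $s\in(0,1]$ and $\delta\in(0,1)$. As $N\to\infty$,*

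$$e_n(s)\to\begin{cases}0&\text{if } n\lambda(s)\ge(1+\delta)N\log N,\\ 1&\text{if } n\lambda(s)\le(1-\delta)N\log N.\end{cases}$$

*If the sample is replaced by $\mathcal W_n$, the same holds with $s^2/2$ in place of $\lambda(s)$.*

For bounded classes one can describe the whole power function. Let $\mathcal H_0$ and $\mathcal H_1$ be disjoint classes of densities, and consider testing $h\in\mathcal H_0$ against $h\in\mathcal H_1$. The simple null hypothesis is the case $\mathcal H_0=\{1\}$. Let $\beta_{n,s}(\alpha)$ be the minimax type II error at level $\alpha$ for $n$ observations from $1-s+sh$. Let $\beta_t^W(\alpha)$ be the same quantity for white noise with drift $h$ and precision $t$, taken as zero for $\alpha\ge1$.

**Corollary 3.1** *Suppose that $h\le B$ on $\mathcal H_0\cup\mathcal H_1$ and $Bs\le1/2$. Put $\kappa=\exp(16\sqrt{Bs})$. For all $n\ge1$ and $0<\alpha<1$,*

$$\kappa^{-1}\beta^W_{\kappa ns^2}(\kappa\alpha)\ \le\ \beta_{n,s}(\alpha)\ \le\ \kappa\,\beta^W_{ns^2/\kappa}(\alpha/\kappa).\tag{3.2}$$

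Three remarks are in order. First, the white noise problem is determined by the $L^2(P)$ distances between the densities. When $Bs\to0$, these distances and the number $ns^2$ therefore determine the attainable power, including the exact constant in any detection boundary.

Second, the condition $Bs\to0$ covers the local alternatives of Huang (1995). There $B$ has order $n^{-\gamma}$, and the roughness test with bandwidth $n^{-\delta}$, $\gamma<\delta<2/5$, has nontrivial power at $s=n^{-(1+3\gamma-2.5\delta)/2}$. This gives $Bs\to0$.

Third, the factor $\kappa$ on the precision cannot be omitted. In Theorem 3.2 one has $B\le2$ and $\lambda(s)>s^2/2$. Hence, however small the fixed value of $s$, there are sample sizes at which the sum of errors tends to $0$ for the sample and to $1$ for white noise.

## 4 The comparison in action

**Example 1: Sharp peaks and high frequency components.** On the circle $\mathbb R/\mathbb Z$ with the uniform null, consider $f(x)=1+g(x-x_0)$ with unknown $x_0$ and

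$$g(x)=2s\sum_{l=1}^{M-1}(1-l/M)\cos(2\pi lx+\vartheta_l),$$

where the phases $\vartheta_l$ are given. If all phases vanish, this is contamination by a Fejér peak of width about $1/M$. Other phases give a dip, or an oscillation spread around the circle. In every case $|g|\le sM$, and the inner products between translates of $g$ do not depend on the phases. All these alternatives thus give the same white noise problem. By Theorem 2.1, when $sM\to0$ they have the same minimax error probabilities, up to factors tending to one in the errors and the sample size. Localization of the feature makes no difference to the attainable power once its frequency content is fixed.

**Example 2: Estimating the roughness measure.** Let $\mathcal F$ be any class of absolutely continuous densities on $(0,1)$ satisfying Condition (B), on which $\int f'^2$ is bounded. Let $r(t)$ be the minimax mean squared error for this functional in $\mathcal W_t$. By Theorem 2.3 the minimax error in $\mathcal P_t$ lies between $r(t/a)$ and $r(t/b)$.

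The same conclusion holds, on any class satisfying Condition (B) and in any dimension, for $\int f^2$, for $\int|f-1|$, for $\int f\log f$, and for $f$ itself under integrated squared error. If $r(t)$ has the order of a power of $t$ times a power of $\log t$, a sample of fixed size has the same minimax rate. This is because a Poisson variable is within a factor two of its mean, except with exponentially small probability.

**Example 3: Hölder densities and composite hypotheses.** Let $\Sigma$ be the class of Lebesgue densities on $[0,1]$ with

$$f\ge a_0,\qquad|f(x)-f(y)|\le C_0|x-y|^\nu,$$

where $0<a_0<1$, $C_0>0$ and $0<\nu\le1$. These densities need not be close to one another. Nussbaum's experiment $\mathcal N_t$ consists of observing

$$dY(x)=2\sqrt{f(x)}\,dx+t^{-1/2}dW(x),$$

with $W$ a standard Brownian motion.

Say that a sequence of experiments $\mathcal E_n$ *matches* $\mathcal E_n'$ for $k_n$ actions if there are numbers $\eta_n\to0$ with the following property. For every loss on $\Sigma\times\{1,\ldots,k_n\}$ with values in $[0,1]$ and every rule in $\mathcal E_n'$, some rule in $\mathcal E_n$ has risk at most $\eta_n$ larger at every $f\in\Sigma$.

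**Theorem 4.1** *(i) Let $\nu>1/4$ and $\log k_n=n^{o(1)}$. For every $C>1$, $\mathcal S_{\lceil Cn\rceil}$ matches $\mathcal N_n$ and $\mathcal N_{Cn}$ matches $\mathcal S_n$ for $k_n$ actions.*

*(ii) Let $\nu\le1/4$. There is no constant $C$ for which $\mathcal S_{\lceil Cn\rceil}$ matches $\mathcal N_n$, even for two actions.*

Part (i) applies to a test of any subset of $\Sigma$, such as a parametric family, against any disjoint subset. Part (ii) reflects the known change at index $1/4$ in the estimation of integral functionals (Birgé and Massart, 1995), here $\int\sqrt f$. The restriction comes from the square root in the drift; the linear drift of Theorem 2.1 needs no smoothness.

## 5 Appendix—Proofs

Unless stated otherwise, $E$ denotes expectation when $f=1$. The corresponding law $\mathbb P_0$ dominates the other laws in each of $\mathcal S_n$, $\mathcal P_t$ and $\mathcal W_t$. The first lemma is the standard reduction to Bayes risks.

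**Lemma 5.1** *Let the rules be all measurable maps of the data into a fixed closed bounded convex subset of a separable Hilbert space. Suppose that each $R(f,\cdot)$ is convex and continuous in $L^2(\mathbb P_0)$. Let $r$ be a real function on $\mathcal F$ such that, for every finitely supported prior $\pi$, the Bayes risk is at most $\sum_f\pi(f)r(f)$. Then some rule satisfies $R(f,\psi)\le r(f)$ for all $f$.*

**Proof:** The rules form a weakly compact convex set in $L^2(\mathbb P_0)$. The function

$$F(\psi,\pi)=\sum_f\pi(f)\{R(f,\psi)-r(f)\}$$

is convex and weakly lower semicontinuous in $\psi$, and affine in $\pi$. Under these conditions the minimax theorem of Fan (1953) gives $\min_\psi\sup_\pi F=\sup_\pi\min_\psi F\le0$. $\square$

The lemma applies to randomized rules, which take values in a simplex, and to estimators with values in a ball containing $T(\mathcal F)$. In both cases continuity of the risk follows from dominated convergence.

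Now fix densities $f_1,\ldots,f_J$ satisfying Condition (B), and put $g_i=f_i-1$. Their likelihood ratios in $\mathcal P_t$ and $\mathcal W_u$ can be represented as

$$L^P_{t,i}=\prod_{l\le M_t}f_i(X_l),\qquad L^W_{u,i}=\exp\{B_i(u)-u\|g_i\|^2/2\}.$$

Here $M_t$ is Poisson with mean $t$, the $X_l$ have law $P$, and $B$ is a Brownian motion with covariance matrix $(\langle g_i,g_j\rangle)$, all independent. Products of vectors are taken coordinatewise.

**Lemma 5.2** *Let $\Psi$ be twice continuously differentiable on $(0,\infty)^J$, with $|\Psi|$, $|z_i\partial_i\Psi|$ and $|z_iz_j\partial_i\partial_j\Psi|$ bounded by a constant times $\sum_i z_i$. For a vector $z$ and a sample point $x$ put*

$$\gamma(r)=\Psi\big(z_1\{1+rg_1(x)\},\ldots,z_J\{1+rg_J(x)\}\big),\qquad0\le r\le1.$$

*Suppose that there are positive constants $c_1,c_2$ such that, for all $z$ and $x$,*

$$c_2\gamma''(0)\le2\{\gamma(1)-\gamma(0)-\gamma'(0)\}\le c_1\gamma''(0).\tag{5.1}$$

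*Then for every $t>0$,*

$$E\Psi(L^W_{c_2t})\le E\Psi(L^P_t)\le E\Psi(L^W_{c_1t}).\tag{5.2}$$

**Proof:** Let $V(t,u)=E\Psi(L^P_tL^W_u)$. Conditioning on $M_t=m$ gives $V(t,u)=\sum_m e^{-t}t^mv_m(u)/m!$. The coordinates of $L^W$ are square integrable martingales whose quadratic covariations have derivative $L_{u,i}^WL_{u,j}^W\langle g_i,g_j\rangle$. By Itô's formula, $v_m$ is continuously differentiable with

$$v_m'(u)=\tfrac12E\sum_{i,j}z_iz_j\,\partial_i\partial_j\Psi(z)\langle g_i,g_j\rangle,$$

where $z$ is the likelihood ratio vector for $m$ observations and precision $u$. Each $z_i$ has mean one, so $v_m$ and $v_m'$ are bounded uniformly in $m$ and $u$. Hence $V$ is continuously differentiable and the series can be differentiated term by term. With $z=L^P_tL^W_u$,

$$\partial_uV=\tfrac12E\int\gamma''(0)\,dP(x),\qquad\partial_tV=E\int\{\gamma(1)-\gamma(0)\}\,dP(x).$$

Because $\int g_i\,dP=0$, we have $\int\gamma'(0)\,dP(x)=0$. Thus (5.1) yields $c_2\partial_uV\le\partial_tV\le c_1\partial_uV$. On $0\le y\le t$, the function $V(y,c_1(t-y))$ is therefore nonincreasing and $V(y,c_2(t-y))$ is nondecreasing. Comparing the endpoints proves (5.2). $\square$

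**Proof of Theorem 2.1:** Fix a prior $\pi$ on $f_1,\ldots,f_J$, and write $\rho(\mathcal E)$ for its Bayes risk in an experiment $\mathcal E$. By Lemma 5.1 it suffices to show that

$$\rho(\mathcal S_n)\le K\rho(\mathcal W_{n/c}),\qquad\rho(\mathcal W_{cn})\le K\rho(\mathcal S_n).\tag{5.3}$$

Put $Z_j(z)=\sum_i\pi_i\ell(f_i,j)z_i$. The Bayes risk is $E\min_jZ_j(L)$, where $L$ is the likelihood ratio vector. If some $Z_j$ vanishes identically, all Bayes risks are zero. Otherwise define

$$\Psi=\Big(\sum_{j=1}^kZ_j^{-p}\Big)^{-1/p},\qquad\text{so that}\qquad\Psi\le\min_jZ_j\le k^{1/p}\Psi.\tag{5.4}$$

Along the path in Lemma 5.2, $Z_j$ is multiplied by $y_j=1+rd_j$, where $d_j$ is a weighted average of the $g_i(x)$ that does not depend on $r$. In particular $a\le y_j\le b$, and so $a\le\gamma(r)/\gamma(0)\le b$.

Put $m_j=d_j/y_j$ and $w_j=\gamma(r)^p(Z_jy_j)^{-p}$. The $w_j$ sum to one; let $\bar m=\sum_j w_jm_j$. Differentiation in $r$ gives $\gamma'=\gamma\bar m$, $m_j'=-m_j^2$ and $w_j'=pw_j(\bar m-m_j)$. Hence

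$$\gamma''=-(p+1)\gamma\sum_jw_j(m_j-\bar m)^2.$$

At $r=0$ these formulas hold with any numbers in $[-1,1]$ in place of the $g_i(x)$. By polarization they give the growth bounds required in Lemma 5.2. Since $m_j-m_l=(d_j-d_l)/(y_jy_l)$, we obtain

$$-\gamma''(r)=\frac{p+1}{2}\,\gamma(r)^{2p+1}\sum_{j,l}\frac{(d_j-d_l)^2}{(Z_jZ_l)^p\,(y_jy_l)^{p+2}}.\tag{5.5}$$

Every term in (5.5), including the factor $\gamma(r)^{2p+1}$, is nonnegative and lies within a factor $c_0=(b/a)^{2p+4}$ of its value at $r=0$. As

$$\gamma(1)-\gamma(0)-\gamma'(0)=\int_0^1(1-r)\gamma''(r)\,dr,$$

condition (5.1) holds with $c_1=1/c_0$ and $c_2=c_0$. From (5.2) and (5.4),

$$\rho(\mathcal P_t)\le k^{1/p}\rho(\mathcal W_{t/c_0}),\qquad\rho(\mathcal W_{c_0t})\le k^{1/p}\rho(\mathcal P_t).\tag{5.6}$$

It remains to pass to a fixed sample size. Put $\rho_m=\rho(\mathcal S_m)$, $\omega=\log(b/a)$ and $\tau=(p+1)\omega$. An additional observation multiplies each $Z_j$ by at least $a\ge e^{-\omega}$. Therefore $e^{-\omega}\rho_m\le\rho_{m+1}\le\rho_m$.

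For $t=ne^{-\tau}$ we have $Ee^{\tau(M_t-n)}=\exp\{n(1-e^{-\tau}-\tau)\}\le1$. By Markov's inequality, $(M_t-n)_+$ is stochastically no larger than an exponential variable with rate $\tau$. Thus

$$\rho(\mathcal P_t)=E\rho_{M_t}\ge\rho_nEe^{-\omega(M_t-n)_+}\ge\frac{\tau}{\tau+\omega}\rho_n\ge e^{-1/p}\rho_n.$$

For $t=ne^{\tau}$ we have $Ee^{\tau(n-M_t)}=\exp\{n(\tau+1-e^\tau)\}\le1$, and in the same way

$$\rho(\mathcal P_t)\le\rho_nEe^{\omega(n-M_t)_+}\le\frac{\tau}{\tau-\omega}\rho_n\le e^{1/p}\rho_n.$$

Since $c=c_0e^\tau$, these two bounds and (5.6) prove (5.3). $\square$

**Proof of Theorem 2.2:** Choose $y\in(0,1)$ so small that $2y^3+2y\log(1/y)<A$ and $96ACy\le1$. Let $k=\lfloor e^{A/\varepsilon}\rfloor$, and divide $(0,1)$ into $k$ equal intervals. Let $f$ equal $1+\varepsilon\xi_j$ on the left half of the $j$th interval and $1-\varepsilon\xi_j$ on its right half. Under the prior the $\xi_j$ are independent uniform signs. Action $j$ has loss $I\{\xi_j=-1\}$. The Bayes risk is the marginal expectation of $(1+e^{O})^{-1}$, where $O$ is the largest of the posterior log odds in favor of $\xi_j=1$.

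Put $\mu=y^3/\varepsilon$, $t=2k\mu$, $n=\lceil2t\rceil$ and $m=\lceil y/\varepsilon\rceil$. Limits are taken as $\varepsilon\to0$.

In $\mathcal P_t$ the pairs of counts in the two halves of the intervals are marginally independent. A given pair equals $(m,0)$ with probability at least

$$\tfrac12e^{-2\mu}(\mu/m)^m=\exp\big[-\{2y^3+2y\log(1/y)+o(1)\}/\varepsilon\big].$$

By the choice of $y$, some pair equals $(m,0)$ with probability tending to one. In that event $O\ge m\log\{(1+\varepsilon)/(1-\varepsilon)\}\ge2y$. Since $\Pr(M_t>n)\to0$, the Bayes risk in $\mathcal S_n$ is at most $(1+e^{2y})^{-1}+o(1)$.

In $\mathcal W_{Cn}$ a sufficient statistic consists of independent variables $Y_j\sim N(\sigma\xi_j,1)$, where $\sigma^2=Cn\varepsilon^2/k\le6Cy^3\varepsilon$. The log odds are $2\sigma Y_j$. With probability tending to one, $\max_jY_j\le2\sqrt{A/\varepsilon}$, and then $O\le4\sqrt{6ACy^3}\le y$. The Bayes risk is therefore at least $(1+e^y)^{-1}-o(1)$. $\square$

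**Proof of Theorem 2.3:** For a prior on $f_1,\ldots,f_J$, put $T_i=T(f_i)$. The Bayes risk is $E\Psi(L)$, where

$$\Psi(z)=\min_v\sum_i\pi_iz_i\|T_i-v\|^2.$$

Let $Z=\sum_i\pi_iz_i$, $w_i=\pi_iz_i/Z$ and $\bar T=\sum_i w_iT_i$. Also let $d=\sum_i w_ig_i(x)$ and $U=\sum_i w_ig_i(x)(T_i-\bar T)$. Then

$$\gamma(r)=Z\sum_iw_i\{1+rg_i(x)\}\|T_i-\bar T\|^2-\frac{Zr^2\|U\|^2}{1+rd}.$$

This formula gives the growth bounds of Lemma 5.2, and also

$$2\{\gamma(1)-\gamma(0)-\gamma'(0)\}=\frac{\gamma''(0)}{1+d}.$$

Since $a\le1+d\le b$ and $\gamma''(0)\le0$, condition (5.1) holds with $c_1=1/b$ and $c_2=1/a$. Hence

$$\rho(\mathcal W_{t/a})\le\rho(\mathcal P_t)\le\rho(\mathcal W_{t/b}).$$

If no positive lower bound is available, apply the second inequality to $(1-\eta)f_i+\eta$ with the same $T_i$, and let $\eta\to0$. The laws converge in total variation and the losses are bounded, so the Bayes risks converge.

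Projecting an estimator onto a ball containing $T(\mathcal F)$ does not increase its risk. Lemma 5.1 now completes the proof. $\square$

**Proof of Theorem 3.1:** Let $\phi(x)=1+qx-(1+x)^q\ge0$ for $x\ge-1$. We first show that

$$\phi(sx)\ge q\lambda(s)\,\phi(x),\qquad x\ge-1.\tag{5.7}$$

This is clear for $s=1$, so assume $s<1$. By Taylor's formula,

$$\Lambda:=\frac{\phi(-s)}{\phi(-1)}=q\int_0^s(s-y)(1-y)^{q-2}\,dy\ge q\int_0^s\frac{s-y}{1-y}\,dy=q\lambda(s).$$

The function $D(x)=\phi(sx)-\Lambda\phi(x)$ satisfies $D(-1)=D(0)=D'(0)=0$. The sign of $D''(x)$ is that of

$$s^2\Big(\frac{1+x}{1+sx}\Big)^{2-q}-\Lambda,$$

which is strictly increasing and is negative near $-1$. It changes sign at some $x_0<0$, for otherwise strict concavity on $[-1,0]$ would give $D(-1)<0$. Convexity gives $D\ge0$ on $[x_0,\infty)$, and concavity then gives $D\ge0$ on $[-1,x_0]$. This proves (5.7).

Fix a finitely supported prior on $\mathcal H$. With all $X_l$ and $X_l'$ independent with law $P$, put

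$$Z_{i,j}=\sum_h\pi(h)\prod_{l\le i}\{1-s+sh(X_l)\}\prod_{l\le j}h(X_l'),\qquad A_{i,j}=EZ_{i,j}^q.$$

When $Z_{i,j}>0$, let $\bar g$ be the average of $h-1$ with weights proportional to the summands of $Z_{i,j}$. Otherwise put $\bar g=0$. Then $\bar g\ge-1$ and $\int\bar g\,dP=0$. Integrating over one additional observation gives

$$A_{i,j}-A_{i+1,j}=E\Big\{Z_{i,j}^q\int\phi(s\bar g)\,dP\Big\},\qquad A_{i,j}-A_{i,j+1}=E\Big\{Z_{i,j}^q\int\phi(\bar g)\,dP\Big\}.$$

By (5.7),

$$A_{i+1,j}\le\{1-q\lambda(s)\}A_{i,j}+q\lambda(s)A_{i,j+1}.$$

Iteration yields $A_{n,0}\le EA_{0,M}$, where $M$ is $\mathrm{Binomial}(n,q\lambda(s))$. The numbers $A_{0,j}$ are nonincreasing and $A_{0,0}=1$. Hence $A_{n,0}\le A_{0,m}+\Pr(M<m)$.

Let $\psi$ be a test based on $m$ observations from $h$, with size $\alpha$ and maximal type II error $\beta$. Hölder's inequality gives

$$A_{0,m}=E\{Z_{0,m}^q\psi\}+E\{Z_{0,m}^q(1-\psi)\}\le\alpha^{1-q}+\beta^q\le2(\alpha+\beta)^{1-q}.$$

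Thus $A_{0,m}\le2e_m(1)^{1-q}$.

For the contaminated sample, the smallest sum of the size and the average type II error is $E\min(Z_{n,0},1)\le A_{n,0}$. Lemma 5.1, applied to the risk $E_1\psi+E_{1-s+sh}(1-\psi)$, proves (3.1). For the last assertion, fix $q$ with $q(1+\delta)>1$ and apply Chebyshev's inequality to $M$. $\square$

**Proof of Theorem 3.2:** By monotonicity in $n$ we may assume that $n\lambda(s)\sim(1\pm\delta)N\log N$. The $j$th alternative $f_j$ equals $1-s$ on the $j$th interval and $1+s/(N-1)$ elsewhere. Under $f_j$, the variable $\log f_j(X_1)$ has mean $\{\lambda(s)+o(1)\}/N$ and variance $O(1/N)$. Hence the likelihood ratio $L_j$ satisfies

$$\log L_j/\log N\to1\pm\delta\quad\text{in probability under }f_j.\tag{5.8}$$

With the plus sign, reject when $\max_jL_j>N^{1+\delta/2}$. The size is at most $N^{-\delta/2}$ by Markov's inequality, and the power tends to one by (5.8).

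With the minus sign, put $\tilde L_j=\min(L_j,N^{1-\delta/2})$. Then

$$1\ge E\tilde L_j\ge\Pr{}_{f_j}(L_j\le N^{1-\delta/2})\to1.$$

Each $\tilde L_j$ is a nonincreasing function of the count in the $j$th interval. Under the null, the conditional law of one count decreases stochastically as another count increases. The $\tilde L_j$ therefore have nonpositive covariances. Their average $\bar L$ has variance at most $N^{-\delta/2}$, and $e_n(s)\ge E\min(\bar L,1)\to1$.

In white noise, $\|f_j-1\|^2=s^2/(N-1)$, so (5.8) holds with $s^2/2$ in place of $\lambda(s)$. The variables $\log L_j$ are jointly normal with negative covariances. The $\tilde L_j$ again have nonpositive covariances, and the same argument applies. $\square$

**Proof of Corollary 3.1:** Apply Theorem 2.1 with $k=2$, $a=1-s$, $b=1-s+sB$ and $p=(Bs)^{-1/2}$. Since $\log(b/a)\le2Bs$, both $c$ and $K$ are at most $\kappa$. White noise with drift $1-s+sh$ and precision $t$ is equivalent to white noise with drift $h$ and precision $ts^2$. Parts (i) and (ii) give the right and left inequalities of (3.2), respectively. $\square$

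For Theorem 4.1(i) we need to pass between the linear drift and the square root drift. As $\nu>1/4$, we can fix $\tau\in(0,1/4)$ with $4\nu(1-2\tau)>1$. Put

$$N=\lfloor n^{1-2\tau}\rfloor,\qquad\varepsilon=n^{-\tau}\log n,\qquad\text{so that}\quad N^{-2\nu}=o(n^{-1/2}).\tag{5.9}$$

Divide $[0,1]$ into equal cells $I_1,\ldots,I_N$. One step of the next proof samples from the positive part of a signed kernel, a device also used by Lou, Bresler and Pananjady (2024).

**Lemma 5.3** *Suppose that $NP(I_j)$ is bounded above and away from zero. Fix $\delta>0$ and a function $Q$, analytic near zero, with $Q(0)=Q'(0)=0$. Consider drifts $g$ that are uniformly $O(\varepsilon)$ and have oscillation $O(N^{-\nu})$ on each cell. There is a randomization, not depending on $g$, that transforms white noise with drift $g$ and precision $(1+\delta)n$ into white noise with drift $g+Q(g)$ and precision $n/(1+\delta)$. Its error in total variation tends to zero uniformly over these $g$ and $P$.*

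**Proof:** By adding and subtracting auxiliary Gaussian noise, a Gaussian observation can be split into independent observations with the same mean whose precisions sum to the original precision. Split the data into parts with precisions $n$ and $\delta n$. It suffices to produce from the second part a white noise with drift $Q(g)$ and precision $n/\delta$, and to add it to the first part.

A change of $o(n^{-1/2})$ in the target drift has a negligible effect in total variation. We may therefore replace $Q$ by a Taylor polynomial of sufficiently high fixed degree. Write $g=\mu_j+r_j$ on $I_j$, where $\mu_j$ is the $P$-average of $g$ on the cell. By (5.9) we may further replace $Q(g)$ on $I_j$ by $Q(\mu_j)+Q'(\mu_j)r_j$. The source and the target each decompose into independent components, namely the average on each cell and the component on that cell orthogonal to constants.

Split each observed cell average into a sufficiently large fixed number of independent copies. They have mean $\mu_j$ and variance $O(n^{-2\tau})$. Products of distinct copies estimate the powers of $\mu_j$ without bias. We thus obtain any fixed number of independent unbiased estimators of $Q(\mu_j)$ and $Q'(\mu_j)$. For each fixed $l$, their $L^l$ norms are $O(\varepsilon^2)$ and $O(\varepsilon)$, respectively.

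*The cell average.* After scaling, the target is $N(\zeta,1)$, where $\zeta=Q(\mu_j)\{nP(I_j)/\delta\}^{1/2}$. Put $\eta=n^{\tau}\varepsilon^2=n^{-\tau}\log^2n$, and fix $m$ with $N\eta^{m+1}\to0$. We have independent unbiased estimators $\hat\zeta_1,\ldots,\hat\zeta_m$ of $\zeta$, with $L^l$ norms $O(\eta)$. Let $\varphi$ be the standard normal density and $H_l$ its monic Hermite polynomials. Define

$$S(z)=\sum_{l=1}^m\hat\zeta_1\cdots\hat\zeta_l\,H_l(z)/l!.$$

The signed density $(1+S)\varphi$ integrates to one. Since $e^{\zeta z-\zeta^2/2}=\sum_l\zeta^lH_l(z)/l!$, its expectation is within $O(\eta^{m+1})$ in $L^1$ of the target density. Also $(1+S)_-\le|S|^{m+1}$, so its negative part has expected mass $O(\eta^{m+1})$.

Sample from the normalized positive part, which differs from $(1+S)\varphi$ in $L^1$ by twice the negative mass. The total variation error is $O(\eta^{m+1})$ in one cell, and hence $o(1)$ over all cells.

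*The orthogonal component.* After scaling, the source is $u+\xi$. Here $\xi$ is standard white noise and $u=\sqrt{\delta n}\,r_j$, so that

$$\|u\|^2=O(n^{2\tau}N^{-2\nu})=o(1).$$

The target is $vu+\xi$, where $v=Q'(\mu_j)/\delta$. Take an unused unbiased estimator of $v$ and truncate it to $[-1,1]$, obtaining $\hat v$. Its error $w=\hat v-v$ is bounded. It has second moment $O(\varepsilon^2)$ and mean $O(\varepsilon^l)$ for every fixed $l$. With an independent white noise $\xi'$, output

$$\hat v(u+\xi)+(1-\hat v^2)^{1/2}\xi'.$$

Given $\hat v$, this is standard white noise with drift $\hat vu$. Let $w'$ be an independent copy of $w$, and let $E_g$ denote expectation under the drift $g$. For large $n$ the chi-square divergence of the output from the target is

$$E_g\exp(ww'\|u\|^2)-1\le(E_gw)^2\|u\|^2+(E_gw^2)^2\|u\|^4=O(N^{-4\nu}\log^4n).$$

The sum over the cells is $O(N^{1-4\nu}\log^4n)=o(1)$. All the outputs are independent, so their joint law is within $o(1)$ of the target in total variation. $\square$

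**Proof of Theorem 4.1:** (i) We localize by a preliminary estimator, as in Nussbaum (1996). Fix a small $\delta>0$. In the sampling experiment, let $f_0$ be the histogram of $\lfloor\delta n\rfloor$ observations on the cells $I_j$. In Nussbaum's experiment, split off a part with precision $\delta n$, round its cell averages to multiples of $1/n$, square them, and normalize to obtain a step density $f_0$. In both cases $f_0$ has countably many possible values.

By Bernstein's inequality or the normal tail bound, with probability tending to one uniformly on $\Sigma$,

$$\|f_0-f\|_\infty=O\big(\sqrt{N\log n/n}+N^{-\nu}\big)=o(\varepsilon).$$

On this event $f$ belongs to

$$\Sigma(f_0)=\{f\in\Sigma:\ |f-f_0|\le\varepsilon f_0\}.$$

The remaining data are independent of $f_0$, and the loss is at most one. It is therefore enough to prove the matching on each nonempty $\Sigma(f_0)$, uniformly in $f_0$.

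Take $dP=f_0\,dx$ and $g=f/f_0-1$. Apply Theorem 2.1 with $a=1-\varepsilon$, $b=1+\varepsilon$ and $p=\varepsilon^{-1/2}$. Since $\log k_n=n^{o(1)}$, both $c$ and $K$ tend to one. Thus the sample and white noise with drift $g$ match each other after a factor $1+o(1)$ in size.

Division by $\sqrt{f_0}$ is an isometry from $L^2(dx)$ to $L^2(P)$. It identifies Nussbaum's experiment with white noise having drift $\tilde g=2\sqrt{1+g}-2$, and conversely $g=\tilde g+\tilde g^2/4$. Both drifts satisfy the conditions of Lemma 5.3. Each of these two white noise experiments can therefore be simulated from the other, at the cost of a factor $(1+\delta)^2$ in precision. Including the preliminary estimator, the total factor is less than $C$ if $\delta$ is small enough.

(ii) Fix an integer $A$, and put $M=An$ and $\sigma=C_0M^{-1/4}/(2\pi)$. For signs $\xi_1,\ldots,\xi_M$, let

$$f_\xi(x)=1+\sigma\xi_j\sin(2\pi Mx),\qquad(j-1)/M\le x\le j/M.$$

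Then $|f_\xi(x)-f_\xi(y)|\le2\pi\sigma\min(1,M|x-y|)\le C_0|x-y|^{1/4}$. Hence $f_\xi\in\Sigma$ for large $n$. Consider testing $f=1$ against these densities.

Give $\xi$ the uniform prior, and let $\xi'$ be an independent copy. For a sample of size $n'=\lceil Cn\rceil$, the second moment of the mixture likelihood ratio is

$$E_{\xi,\xi'}\Big(1+\frac{\sigma^2}{2M}\sum_j\xi_j\xi_j'\Big)^{n'}\le\exp\Big(\frac{n'^2\sigma^4}{8M}\Big)=\exp\{O(A^{-2})\}.$$

By the Cauchy–Schwarz inequality, every test based on the sample has a sum of errors at least $1-O(A^{-1})$.

In $\mathcal N_n$, the statistic $\int_0^1dY$ is normal with mean $2\int\sqrt f$ and variance $1/n$. For every $\xi$,

$$\sqrt n\Big(2-2\int\sqrt{f_\xi}\Big)=\sqrt n\int\big(\sqrt{f_\xi}-1\big)^2\longrightarrow\frac{C_0^2}{32\pi^2\sqrt A}.$$

For large $A$, thresholding this statistic gives a limiting sum of errors at most $1-c'A^{-1/2}$, where $c'>0$ does not depend on $A$. For a sufficiently large fixed $A$ this is strictly below the bound for the sample, so matching fails. $\square$
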